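# THE SMALLEST SELF-SUSTAINING MINORITY AND EXPIRING REPUTATIONS IN ONLINE COMMUNITIES WITH SELFISH USERS

Claude

*Autonomous unpublished manuscript*

***Abstract*—**This paper determines how many selfish users must take part before an online community can sustain any exchange of services while everyone else free-rides. With service benefit $b$, cost $c$ and discount factor $\delta$, trigger strategies and the social norms of Zhang and van der Schaar need a share $(1-\delta)c/(\delta(b-c))$ of the population. We prove that the threshold over all protocols and all Nash equilibria is strictly smaller. In a large community it equals $1/k^*$, where $k^*$ is the number of terms over which the average of $\delta,\delta^2,\ldots$ falls to $c/b$. The threshold is achieved by a social norm in which a service buys a reputation that expires. The same norm leads adaptive users from just above the threshold to almost full cooperation. For users with different benefits, costs and discount factors, we show that the possibility of cooperation is decided by a spectral radius. Finally, we show that attainable welfare grows linearly from zero at the threshold when the threshold is below one half, and jumps when it is above one half.

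## I. INTRODUCTION

File-sharing networks and question-and-answer sites depend on users who serve strangers at a cost to themselves. Such a community often consists of a contributing minority surrounded by free riders. A protocol can deny service to the free riders, but they still receive most of the requests and leave them unanswered. A contributor therefore waits a long time to be repaid. If the minority is too small, contributing is no longer worthwhile.

Zhang and van der Schaar [1] meet this critical mass in their study of social norms in finite communities. In their protocol, a reputation rises by one step after compliance and falls to zero after a deviation. In their absorbing configurations, the users with the top reputation keep cooperating only if their share is at least

$$\bar p=\frac{(1-\delta)c}{\delta(b-c)}.\tag{1}$$

This share determines the basin of attraction of cooperation in their analysis. It also appears hard to improve. The threat of permanent exclusion gives the same value, and so does paying for each service with a token. We ask whether any protocol can work with a smaller minority, and if so, how small.

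Earlier work on incentives under random matching falls into two groups. The first studies reputations and social norms, starting with [2][3]. Separate necessary and sufficient conditions for positive welfare are given in [4], for one family of reputation schemes in a community where everyone participates. The papers [5][6] study what patient users can achieve with noisy records, and [7] shows that unidentified committed defectors can destroy cooperation among anonymous players. Our question concerns a fixed discount factor, and the obstacle remains even if records are perfect and every free rider is known.

The second group studies tokens and favors. Tokens are a limited form of record-keeping [8], and token protocols for online communities are designed in [9]. In two-player favor exchange with private information, it can help to let debts shrink over time [10][11]. Promises that jump when a participation constraint binds and then run down are also familiar from contracts with impatient agents [12]. Our rewards have this shape, and we do not claim the idea of a decaying entitlement. To our knowledge, however, the exact threshold for the existence of cooperation among free riders has not been determined in either literature.

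Our starting point is that every service received is a service given, so a protocol can repay a service with only one service on average. If a request reaches a contributor with probability $p$, a token delivers this repayment after a geometric waiting time. A pass that entitles its holder to service for exactly $1/p$ periods also costs one service on average, but it pays earlier. We prove that no protocol does better than the pass, however it uses history, time or private messages.

The argument extends to heterogeneous users, whose analysis is left for future work in [1]. The resulting test is a spectral radius. It resembles the eigenvalue test of Elliott and Golub [13] for Pareto improvements in a static public-goods economy, although our matrix comes from dynamic incentive constraints and is chosen by the designer.

Section II sets out the model and the design problem. Section III derives the threshold and a social norm that achieves it. Section IV gives numerical examples, and Section V concludes. The longer proofs are in the appendices.

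## II. SYSTEM MODEL

*A. Network assumption*

We use the gift-giving game of [1]. There are $N$ users and periods $t=0,1,\ldots$. In each period, a uniformly random permutation without fixed points, independent of the past, assigns a server to every client. Each user is thus a client once and a server once. The servers decide simultaneously whether to serve ($z=1$) or refuse ($z=0$). Each decision is reported to a managing device, and each report is independently reversed with probability $\varepsilon\in[0,1/2)$.

Some users are *free riders*, who play the strategy $\sigma_D$ of never serving. The others are *members*, who belong to finitely many types. There are $N_i$ members of type $i$. Each gains $b_i>0$ when served, pays $c_i>0$ when serving, and maximizes its expected utility discounted by $\delta_i\in(0,1)$. A client of type $i$ meets a server of type $j$ with probability

$$p_{ij}=\frac{N_j-\mathbf 1\{i=j\}}{N-1}.$$

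When there is a single type, with $m$ members, we drop the indices and write $p=(m-1)/(N-1)$. No user is assumed to serve against its own interest.

*B. Protocols and the design problem*

A *protocol* is any rule by which the managing device sends public or private messages to the users. It may be random and may depend on the time, on identities and types, and on the whole history. It cannot make payments or alter the matching. Users remember their own past actions and observations. An *equilibrium* is a Nash equilibrium among the members.

Our impossibility results hold whatever the device and the users observe about the past and the current matching. Our constructions observe actions only through the noisy reports.

The social norms of [1] are special protocols. A social norm $\kappa=(\phi,\tau)$ has a reputation set $\Theta=\{0,\ldots,L\}$. Its social rule $\phi(\theta,\tilde\theta)$ prescribes the action of a server of reputation $\theta$ toward a client of reputation $\tilde\theta$. Its reputation scheme $\tau(\theta,\tilde\theta,z)$ gives the server's next reputation after the report $z$. We allow $\tau$ to be random.

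**Definition 1 (Viability).** A community is *viable* if some protocol has an equilibrium in which a service takes place with positive probability.

The design problem is to decide which communities are viable and to find protocols for them.

Two calculations explain the benchmark (1). If members always serve one another, a member's continuation utility is at most $p(b-c)/(1-\delta)$. Serving is then worthwhile only if $p\ge\bar p$, whatever the punishment. Alternatively, a token spent at the first opportunity is worth $\delta b\sum_{d\ge0}\delta^dp(1-p)^d$ when it is earned. This too is at least $c$ exactly when $p\ge\bar p$.

## III. THE CRITICAL MASS AND THE DESIGN OF THE OPTIMAL PROTOCOL

*A. The constraints that every equilibrium satisfies*

For $k\ge0$ and $x\in[0,1]$, put

$$a_d(k)=\min\{1,\max\{k-d,0\}\},\qquad G_x(k)=\sum_{d\ge0}a_d(k)\,x^d.\tag{2}$$

For integer $k$ we have $G_x(k)=1+x+\cdots+x^{k-1}$, and $G_x$ is linear between consecutive integers. The first lemma says that a limited amount of service is worth most when it is delivered as early as possible.

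**Lemma 1.** Suppose $0\le w_d\le p$ and $\sum_dw_d\le pk$, and let $\ell=\lfloor k\rfloor$. Then

$$pG_\delta(k)-\sum_d\delta^dw_d\ \ge\ \sum_{d<\ell}(\delta^d-\delta^\ell)(p-w_d)+\sum_{d>\ell}(\delta^\ell-\delta^d)w_d\ \ge\ 0.\tag{3}$$

*Proof*: The first expression minus the second equals $\delta^\ell(pk-\sum_dw_d)$. ■

A general protocol need not attach a separate reward to each service. It may let debts accumulate, or pay for today's services out of a growing volume of future ones. We handle this by attributing each service that a member receives to the last service that it gave.

Fix an equilibrium in which some service takes place with positive probability. Let $S$ be the set of types that serve with positive probability, and let $\max_i\delta_i<\lambda<1$. For $i,j\in S$, let $n_i(t)$ be the number of type-$i$ members who serve in period $t$. Let $n_{ijd}(t)$ count those among them who do not serve in periods $t+1,\ldots,t+d$ and are served by a type-$j$ member in period $t+d+1$. Define

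$$s_i=\sum_t\lambda^t\,E\,n_i(t),\qquad w_{ijd}=\frac1{s_i}\sum_t\lambda^t\,E\,n_{ijd}(t).\tag{4}$$

**Lemma 2.** For all $i,j\in S$ and $d\ge 0$ we have $0\le w_{ijd}\le p_{ij}$. Moreover,

$$\delta_ib_i\sum_{j\in S}\sum_d\delta_i^d\,w_{ijd}\ge c_i\qquad(i\in S),\tag{5}$$

$$\sum_{i\in S}s_i\sum_d\lambda^{d+1}w_{ijd}\le s_j\qquad(j\in S).\tag{6}$$

*Proof*: See Appendix A. ■

By (5), a member must on average be repaid for one service by the time it gives the next. By (6), the repayments must come out of the services that are given.

*B. The viability of a community*

Suppose that a service by type $i$ earns a pass which servers of type $j$ honor for $k_{ij}$ periods. If type $j$ has population share $\pi_j$, the pass calls for $\pi_jk_{ij}$ services by type $j$ on average. These services earn passes in turn, and the designer must keep the chain of obligations from growing.

**Definition 2 (Repayment Number).** Fix shares $\pi_j>0$. A *schedule* consists of a nonempty set $S$ of types and numbers $k_{ij}\in[0,\infty)$ for $i,j\in S$. It is *adequate* if

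$$\delta_ib_i\sum_{j\in S}\pi_jG_{\delta_i}(k_{ij})\ge c_i\qquad\text{for all }i\in S.\tag{7}$$

The *repayment number* $R$ is the infimum, over adequate schedules, of the spectral radius of the matrix $(\pi_jk_{ij})_{i,j\in S}$. We set $R=\infty$ if no schedule is adequate.

The next theorem shows that this finite-dimensional problem decides viability over all protocols.

**Theorem 1.** Let $N\to\infty$ with $N_i/N\to\pi_i>0$ for every type.

(1) If $R>1$, then for all large $N$ the community is not viable for any $\varepsilon$.

(2) If $R<1$, there are $\varepsilon_0,v_0>0$ such that the following holds for all large $N$ and all $\varepsilon\le\varepsilon_0$. Under some protocol, compliance is strictly optimal for every member after every history, and the expected number of services in every period is at least $v_0N$.

*Proof*: See Appendix B. ■

The protocol in part (2) asks nothing of the free riders and gives them nothing. Their behavior is therefore a best response as well.

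Now consider a single type with $\delta b>c$, the condition for full cooperation to be absorbing in [1]. The ratio $G_\delta(k)/k$ is the average of $\delta^{\lfloor x\rfloor}$ over $x\in[0,k]$. On $[1,\infty)$ it decreases strictly from 1 to 0. There is therefore a unique $k^*>1$ with

$$\delta b\,G_\delta(k^*)=c\,k^*.\tag{8}$$

We call $p^*=1/k^*$ the *critical mass*.

**Theorem 2.** Suppose there is a single type and $\delta b>c$.

(1) For every $N$ and $\varepsilon$, a viable community has $(m-1)/(N-1)\ge p^*$.

(2) If $m/N\to\pi>p^*$, the conclusion of Theorem 1(2) holds.

(3) $p^*<\bar p$.

*Proof*: (1) Apply Lemma 2. Every sequence $\lambda\uparrow1$ has a subsequence along which each $w_d$ converges. By Fatou's lemma in (6) and dominated convergence in (5), the limits satisfy

$$0\le w_d\le p,\qquad\sum_dw_d\le1,\qquad\delta b\sum_d\delta^dw_d\ge c.\tag{9}$$

Thus $p>0$. Lemma 1 with $k=1/p$ gives $\delta bpG_\delta(1/p)\ge c$, which means $p\ge p^*$.

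(2) Here $\delta b\pi G_\delta(1/\pi)>c$. Hence some $k<1/\pi$ is adequate, and $R<1$.

(3) We have $\bar p<1$. The sequence $w_d=\bar p(1-\bar p)^d$ sums to 1 and satisfies $\delta b\sum_d\delta^dw_d=c$. All its terms are positive, so (3) gives $\delta b\bar pG_\delta(1/\bar p)>c$. ■

The critical mass is below one half exactly when

$$\delta(1+\delta)b>2c.\tag{10}$$

By comparison, $\bar p<1/2$ requires $\delta(b+c)>2c$. This stronger inequality is the condition of [1, Theorem 2] for the social threshold $h=1$.

For patient users, (8) gives $p^*/(1-\delta)\to1/x$ as $\delta\to1$, where $x>0$ solves $(1-e^{-x})/x=c/b$. The limiting ratio $p^*/\bar p$ is $(b/c-1)/x$, which tends to $1/2$ as $b/c\downarrow1$. When users are patient and the gains from exchange are small, about half as many members suffice.

*C. A social norm with expiring reputations*

The protocol of Theorem 1 rations passes centrally and is tuned to the size of the membership. We now show that a social norm reaches the critical mass without doing either.

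Fix $k>1$ and let $L=\lceil k\rceil$. The norm $\kappa_k$ tells every server to serve exactly the clients with positive reputation. Its reputation scheme is

$$\tau(\theta,\tilde\theta,z)=\begin{cases}K&\text{if }\tilde\theta\ge1,\ z=1,\\0&\text{if }\tilde\theta\ge1,\ z=0,\\\max\{\theta-1,0\}&\text{if }\tilde\theta=0.\end{cases}\tag{11}$$

Here $K\in\{L-1,L\}$ is drawn independently with mean $k$, so that $P(K>d)=a_d(k)$. The scheme is deterministic when $k$ is an integer. It runs in the opposite direction to the scheme of [1]: a reputation jumps up after a service and then descends one step at a time.

We analyze $\kappa_k$ with a single type in a continuum population, as in [3][4]. The proof of Lemma 2 applies there with masses in place of counts, so $p^*$ remains a lower bound for every protocol.

In period $t$, a share $p_t$ of the users complies and the rest play $\sigma_D$. Let $g_t$ be the share with positive reputation. Social welfare is then $p_tg_t(b-c)$. Users know the complying share, rather than inferring it from reputations as in [1].

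When the complying share is $p$, a required service is reported as given with probability $q(p)=(1-\varepsilon)p+\varepsilon(1-p)$. If $q(p)k>1$, let $g(p)\in(0,1]$ be the unique solution of

$$q(p)\,G_{1-g(p)}(k)=1.\tag{12}$$

A larger membership has two opposing effects. Reputations are honored more often, but they are also overwritten sooner. The next theorem shows that the first effect is strong enough for one value of $k$ to work throughout.

**Theorem 3.** Let $p^*<\underline p\le1$ and $1/\underline p<k<k^*$. There is $\varepsilon_0>0$ such that $\kappa_k$ has the following properties for all $\varepsilon\le\varepsilon_0$ and all $p\in[\underline p,1]$.

(1) If $p_t\equiv p$ and $g_0>0$, then $g_t\to g(p)$. At this steady state, compliance is strictly optimal at every reputation. If also $g_0\le2^{-L}g(p)$, compliance is strictly optimal in every period for users who foresee the path.

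(2) Let $p_0=p$ and $0<g_0\le2^{-L}g(p)$. Suppose that after each period every user, including the free riders, revises with probability $\gamma\in(0,1]$. A revising user adopts the best response to $(p_t,g_t)$, regarded as permanent. Then $1-p_t=(1-\gamma)^t(1-p)$, and social welfare converges to a limit of at least

$$\left(1-\frac{\varepsilon}{(1-\varepsilon)\min\{1,k-1\}}\right)(b-c).$$

*Proof*: See Appendix C. ■

For small errors, then, a low critical mass is compatible with almost full efficiency. Nor does a user gain by abandoning its identity and rejoining with reputation 0.

*D. Welfare near the critical mass*

We finally ask how much exchange a barely viable community can support. For a single type, define the long-run service rate

$$v=\limsup_{\lambda\uparrow1}\frac{1-\lambda}{N}\sum_t\lambda^tE\,n(t).$$

The corresponding social welfare is $v(b-c)$. In the continuum, we say that $\kappa_k$ *sustains* the rate $v=p\,g(p)$ if compliance is optimal at the steady state. The answer depends on which side of (10) the community lies.

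**Theorem 4.**

(1) Suppose $p^*<1/2$. For $p^*\le p\le1/2$, every equilibrium of every protocol satisfies

$$v\le\frac1N+\frac{p-p^*}{p\,\delta(1-\delta)^2}.\tag{13}$$

In the continuum with $\varepsilon=0$, the norm $\kappa_{k^*}$ sustains a rate $v\ge2p^*(p-p^*)$ for every $p>p^*$.

(2) Suppose $p^*>1/2$. In the continuum with $\varepsilon=0$, the norm $\kappa_2$ sustains $v=2p-1$ for every $p\ge p^*$.

*Proof*: See Appendix D. ■

When $p^*<1/2$, a barely adequate reward needs both of its first two periods in full. Members must therefore seldom be asked to serve twice in a row, which keeps the volume low. When $p^*>1/2$, only part of the second period is needed, and a positive volume is possible at once.

## IV. NUMERICAL EXAMPLES

Table 1 evaluates (1) and (8) with $c=1$. The first row uses parameters from the experiments of [1].

Table 1. The benchmark $\bar p$ and the critical mass $p^*$.

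| $b$ | $\delta$ | $\bar p$ | $p^*$ | $k^*$ |
|---|---|---|---|---|
| 3 | 0.5 | 0.500 | 0.417 | 2.40 |
| 3 | 0.6 | 0.333 | 0.259 | 3.86 |
| 2 | 0.6 | 0.667 | 0.583 | 1.71 |
| 1.5 | 0.9 | 0.222 | 0.140 | 7.12 |
| 1.2 | 0.99 | 0.0505 | 0.0275 | 36.4 |

Next, consider a mixed community with the two discount factors simulated in [1]. Take $b=3$ and $c=1$. Let three quarters of the users have $\delta_1=0.3$ and one quarter have $\delta_2=0.6$.

For large $N$, neither group is viable when the other free-rides. For the impatient group, $G_\delta(k)\le k$ gives $R\ge c/(\delta_1b)>1$. For the patient group, $0.25<p^*\approx0.259$. For the two groups together, take

$$(k_{ij})=\begin{pmatrix}1.064&3\\0.088&3\end{pmatrix},\qquad M=(\pi_jk_{ij})=\begin{pmatrix}0.798&0.75\\0.066&0.75\end{pmatrix}.$$

The left sides of (7) are $1.00071$ and $1.0008$, so the schedule is adequate. The diagonal entries of $M$ are below 1 and $\det(I-M)=0.001>0$, so its spectral radius is below 1. By Theorem 1, the mixed community is viable for large $N$ and small $\varepsilon$.

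The patient users accept less than one service per service, and the impatient users supply them with prompt repayment. Gains from unequal discounting are known in repeated games [14]. Here they decide whether there is any cooperation at all.

## V. CONCLUSION AND FUTURE RESEARCH

We have found the smallest share of selfish users that can sustain cooperation among free riders, together with a social norm that works at every larger share. For heterogeneous communities, viability is decided by the repayment number, apart from the boundary case $R=1$.

Three questions remain. First, the impossibility results hold for every error probability, but the constructions require it to be small, and we do not know the exact threshold at a fixed $\varepsilon>0$. Second, Theorem 4 determines the order of the best welfare near the critical mass, but not its exact value. Third, Theorem 3 concerns a continuum, and we have not analyzed the stochastic stability of $\kappa_k$ in a finite population.

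## APPENDIX A

## PROOF OF LEMMA 2

The matching in period $t+d+1$ is independent of the past, so $E\,n_{ijd}(t)\le p_{ij}E\,n_i(t)$. This gives $w_{ijd}\le p_{ij}$.

A service given by type $j$ in period $u$ is counted in $n_{ijd}(t)$ for at most one triple $(i,d,t)$. Indeed, $i$ must be the client's type, $t$ must be the last period before $u$ in which the client served, and $t+d+1=u$. Weighting this service by $\lambda^u$ and summing gives (6).

To prove (5), fix one member and drop its type index. Let $A_t$ and $B_t$ be the indicators that it serves and that it is served in period $t$. Define the bounded random variable

$$Y_t=-c+\sum_{u>t}\delta^{u-t}(bB_u-cA_u).$$

Let $H\subseteq\{A_t=1\}$ be an event determined by $A_0,\ldots,A_t$. The member can deviate as follows. It follows its strategy, except that when it is about to serve in period $t$ on $H$, it refuses then and forever after. Since moves are simultaneous, $B_t$ is unaffected, and all later payoffs are nonnegative. The equilibrium condition therefore gives

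$$E[\mathbf 1_HY_t]\ge0.\tag{14}$$

Let $T(t)\le\infty$ be the first period after $t$ in which the member serves. Then

$$Y_t=-c+b\sum_{t<u\le T(t)}\delta^{u-t}B_u+\delta^{T(t)-t}Y_{T(t)},\tag{15}$$

where the last term is zero if $T(t)=\infty$.

Multiply (15) by $\lambda^tA_t$, take expectations and sum over $t$. All the sums converge absolutely. With $H_{tu}=\{A_t=1,\ T(t)=u\}$, the last term contributes

$$\sum_u\sum_{t<u}\lambda^t\delta^{u-t}E[\mathbf 1_{H_{tu}}Y_u]\ \le\ \sum_u\lambda^u\sum_{t<u}E[\mathbf 1_{H_{tu}}Y_u]\ \le\ \sum_u\lambda^uE[A_uY_u].$$

The first inequality uses $\delta<\lambda$ and (14) for $H_{tu}$. The second uses (14) for the event that $u$ is the member's first period of service.

The final sum is exactly the contribution of the left side of (15). Cancelling it leaves

$$c\sum_t\lambda^tE A_t\ \le\ b\sum_t\lambda^tE\Big[A_t\sum_{t<u\le T(t)}\delta^{u-t}B_u\Big].$$

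Write $u=t+d+1$, sum over the members of type $i$, and divide by $s_i$. Since types outside $S$ almost surely never serve, the result is (5). ■

## APPENDIX B

## PROOF OF THEOREM 1

We write $\rho(\cdot)$ for the spectral radius.

*A. Impossibility*

Suppose the community is viable for infinitely many $N$, with error probabilities that may depend on $N$. We show that $R\le1$.

For each such $N$, apply Lemma 2 with $\lambda=\lambda_N$, where $\lambda_N\to1$. By (6) and the positivity of the $s_i$, the nonnegative matrix $(\sum_d\lambda^{d+1}w_{ijd})_{i,j}$ has spectral radius at most 1. The same holds if the sum is restricted to $d\le D$.

Pass to a subsequence along which $S$ is constant and every $w_{ijd}$ converges, and use the same symbols for the limits. They satisfy $w_{ijd}\le\pi_j$ and, by dominated convergence, (5). By continuity, each matrix $M^{(D)}=(\sum_{d\le D}w_{ijd})_{i,j}$ has $\rho(M^{(D)})\le1$.

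Let $M_{ij}=\sum_dw_{ijd}\in[0,\infty]$, and draw an arc $i\to j$ whenever $M_{ij}>0$. By (5), every vertex has an outgoing arc. Choose a strongly connected component $S'$ that no arc leaves.

Every arc in $S'$ lies on a cycle. The product of the entries of $M^{(D)}$ around a cycle is at most 1, because $\rho(M^{(D)})\le1$. Letting $D\to\infty$ shows that $M$ is finite on $S'\times S'$. By continuity, this block has spectral radius at most 1.

Set $k_{ij}=M_{ij}/\pi_j$ for $i,j\in S'$. Lemma 1 gives $\pi_jG_{\delta_i}(k_{ij})\ge\sum_d\delta_i^dw_{ijd}$. Since no arc leaves $S'$, (5) shows that this schedule is adequate. Hence $R\le1$.

*B. Construction*

Suppose $R<1$, and choose an adequate schedule whose matrix $M=(\pi_jk_{ij})$ has $\rho(M)<1$. Increase all the $k_{ij}$ slightly, so that (7) is strict and $\rho(M)$ is still below 1.

The row vector $\nu=(1,\ldots,1)(I-M)^{-1}$ is positive and satisfies $\sum_i\nu_iM_{ij}=\nu_j-1$. Put $L=\max_{i,j}\lceil k_{ij}\rceil$ and $Q_i=\lfloor\eta\nu_iN\rfloor$. The constant $\eta>0$ is small enough that $(L+1)Q_i\le N_i/2$ for large $N$.

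In every period, for each $i\in S$ and $d\in\{0,\ldots,L-1\}$, exactly $Q_i$ members of type $i$ hold a pass of age $d$. Nobody holds two passes, and the initial holders are arbitrary. The other members with types in $S$ are called *idle*. Each period has three steps.

1. For each $i,j,d$, the device selects $\lfloor a_d(k_{ij})Q_i\rfloor$ of the type-$i$ passes of age $d$ and declares them valid with type $j$. The selection is uniform and independent of the matching.
2. Let $X_j$ be the number of idle type-$j$ servers whose client has a pass valid with type $j$. The device asks $\min\{X_j,Q_j\}$ of them, chosen uniformly, to serve. All other users are told to refuse.
3. Passes of age $L-1$ expire, and the others age by one. Each asked server who is reported to have served receives a new pass. The rest of the $Q_j$ new type-$j$ passes go to uniformly chosen idle members of type $j$ who were not asked.

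*1) The value of a pass.* The number of passes valid with type $j$ is $\eta N\sum_i\nu_ik_{ij}+O(1)$, and there are $N_j-LQ_j$ idle members of type $j$. Under a uniform permutation, $X_j$ would be hypergeometric with variance at most $N$. Our matching is a uniform permutation conditioned on an event of probability at least $1/3$. Chebyshev's inequality therefore gives the convergence in probability

$$\frac{X_j}{N}\to\eta\Big(1-\frac{L\eta\nu_j}{\pi_j}\Big)(\nu_j-1)<\eta\nu_j.\tag{16}$$

In particular, $P(X_j>Q_j)\to0$.

When the others comply, a type-$i$ holder of age $d$ is thus served by type $j$ with probability at least $a_d(k_{ij})(\pi_j-L\eta\nu_j)-o(1)$. Holders are never asked to serve. Over its lifetime, a new pass therefore yields a discounted utility

$$W_i\ge b_i\sum_{j\in S}(\pi_j-L\eta\nu_j)G_{\delta_i}(k_{ij})-o(1).\tag{17}$$

The error term does not depend on $\varepsilon$.

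*2) Incentives.* By symmetry, a member's continuation utility under compliance depends only on its type and on the age of its pass, if it has one. Let $V_i$ be this utility for an idle member of type $i$.

An idle member's payoff is zero until it is asked to serve or is given a pass. In each period this happens with probability at most $4Q_i/N_i$. Since payoffs are bounded, $|V_i|\le C\eta$ for large $N$, where $C$ does not depend on $\eta$, $\varepsilon$ or $N$.

An asked server continues with $W_i+\delta_i^LV_i$ if it is reported to have served, and with $V_i$ otherwise. Its gain from serving is

$$(1-2\varepsilon)\,\delta_i\big[W_i-(1-\delta_i^L)V_i\big]-c_i.$$

By (17) and the strictness of (7), we can fix $\eta$ and $\varepsilon_0$ so that this gain is positive for all $i\in S$, all $\varepsilon\le\varepsilon_0$ and all large $N$.

The action of a user who is not asked has no effect on future play, so refusing is strictly optimal for it. By the one-shot deviation principle, compliance is strictly optimal after every history. Finally, the limit in (16) is positive because all the $k_{ij}$ are positive. This gives $v_0$. ■

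## APPENDIX C

## PROOF OF THEOREM 3

Take $\varepsilon_0$ small enough that $(1-\varepsilon_0)\underline pk>1$. Then $g(p)$ is defined and nondecreasing on $[\underline p,1]$. Say that a user has a *duty* when its client has positive reputation. In period $t$ this happens with probability $g_t$, independently of the user's past.

*A. The evolution of reputations*

For $t\ge L$, a user has positive reputation exactly when its last duty was in some period $t-1-d$, was reported as performed, and earned $K>d$. Hence

$$g_t=\sum_{d<L}a_d(k)\,q(p_{t-1-d})\,g_{t-1-d}\prod_{j=1}^d(1-g_{t-j}).\tag{18}$$

Without the factors $q$, the sum telescopes to

$$\Phi(g_{t-1},\ldots,g_{t-L})=E\Big[1-\prod_{j=1}^K(1-g_{t-j})\Big].$$

The function $\Phi$ is continuous and nondecreasing in each argument, and $\Phi(g,\ldots,g)=gG_{1-g}(k)$.

Suppose that $p=p_0\le p_1\le\cdots$, with limit $p_\infty$. By (18),

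$$q(p_{t-L})\,\Phi(g_{t-1},\ldots,g_{t-L})\le g_t\le q(p_t)\,\Phi(g_{t-1},\ldots,g_{t-L}).\tag{19}$$

We also have $q(p_t)g_t\le g_{t+1}\le2g_t$ for all $t\ge0$. Two facts follow.

(a) *If $g_0\le2^{-L}g(p)$, then $g_t\le g(p_t)$ for all $t$.* For $t<L$, use $g_t\le2^tg_0$. For $t\ge L$, use induction with (19) and (12). The bound at time $t$ requires only that $p_0\le\cdots\le p_t$.

(b) *If $g_0>0$, then $g_t\to g(p_\infty)$.* Let $\xi=\min\{g_0,\ldots,g_{L-1},g(p)\}>0$. Since $q(p)G_{1-\xi}(k)\ge1$, induction in (19) gives $g_t\ge\xi$ for all $t$. Let $g_-$ and $g_+$ be the lower and upper limits of $g_t$. Both are positive, so (19) yields

$$q(p_\infty)G_{1-g_-}(k)\le1\le q(p_\infty)G_{1-g_+}(k).$$

Since $G_{1-g}(k)$ is strictly decreasing in $g$, we get $g_+\le g(p_\infty)\le g_-$.

*B. Incentives*

A user without a duty cannot affect its reputation, so it strictly prefers to refuse.

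Consider a user with a duty in period $t$ who expects the complying share to stay at $p$. Its next duty will overwrite its reputation in a way that does not depend on the old value. Receiving $K$ rather than 0 therefore matters only up to and including the period of that duty. The gain from serving is

$$\Gamma_t=(1-2\varepsilon)\,\delta bp\sum_da_d(k)\,\delta^d\prod_{j=1}^d(1-g_{t+j})-c.\tag{20}$$

Suppose that all future shares satisfy $g_{t+j}\le g(p)$, and put $y=1-g(p)$. The sum in (20) is then at least $G_{\delta y}(k)$.

Both $\delta^d$ and $y^d$ are nonincreasing in $d$. Chebyshev's sum inequality, with the probability weights $a_d(k)/k$, and (12) give

$$G_{\delta y}(k)\ge\frac{G_\delta(k)\,G_y(k)}k=\frac{G_\delta(k)}{k\,q(p)}.$$

Consequently,

$$\Gamma_t\ge(1-2\varepsilon)\,\frac p{q(p)}\cdot\frac{\delta bG_\delta(k)}k-c.\tag{21}$$

We have $p/q(p)\ge\underline p/(\underline p+\varepsilon)$, and $\delta bG_\delta(k)/k>c$ because $k<k^*$. For small $\varepsilon_0$, the right side of (21) is therefore positive for all $p\in[\underline p,1]$ and $\varepsilon\le\varepsilon_0$.

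*C. Conclusion*

Part (1) follows from (a), (b) and (21) with $p_t\equiv p$.

For part (2), suppose inductively that $p_0\le\cdots\le p_t$. By (a), $g_t\le g(p_t)$. By (21) with $p_t$ in place of $p$, every revising user adopts the social rule. Thus $p_{t+1}=p_t+\gamma(1-p_t)$, which continues the induction.

It follows that $p_t\to1$ and, by (b), that $g_t\to g(1)$. Finally, (12) gives

$$\frac1{1-\varepsilon}=G_{1-g(1)}(k)\ge1+\min\{1,k-1\}\,(1-g(1)),$$

which is the stated bound on welfare. ■

## APPENDIX D

## PROOF OF THEOREM 4

*A. The upper bound*

We may assume that some service takes place with positive probability. Use the notation (4) for a single type.

Define $r$ so that $sr$ is the sum over $t$ of $\lambda^t$ times the expected number of members who serve in both $t$ and $t+1$. Such members are not counted in $w_1$, so $w_1\le p(1-r)$. Likewise, $s(p-w_0)$ is the weighted expected number of members who serve in $t$ and are refused by a member in $t+1$.

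Consider the matches in period $t+1$ whose client and server both served in period $t$. Their expected number is $E[n(t)(n(t)-1)]/(N-1)$. If the service is given in such a match, the server is counted in $sr$. If it is refused, the client is counted in $s(p-w_0)$. Hence

$$\sum_t\lambda^t\,\frac{E[n(t)(n(t)-1)]}{N-1}\le s\,(r+p-w_0)\le s\,\frac{(p-w_0)+(p-w_1)}p.$$

The Cauchy–Schwarz inequality gives $\sum_t\lambda^tE\,n(t)^2\ge(1-\lambda)s^2$. Therefore

$$\frac{(1-\lambda)s}N\le\frac1N+\frac{(p-w_0)+(p-w_1)}p.\tag{22}$$

Let $\lambda\uparrow1$ along a sequence on which the left side tends to $v$ and each $w_d$ converges. The limits satisfy (9).

Put $F(p)=pG_\delta(1/p)$. With $\ell=\lfloor1/p\rfloor$,

$$F(p)=\delta^\ell+p\sum_{d<\ell}(\delta^d-\delta^\ell).$$

Thus $F$ is continuous and piecewise linear, with slope at most $1/(1-\delta)$. By (8) and (9), $\sum_d\delta^dw_d\ge F(p^*)$. Since $p\le1/2$, we have $\ell\ge2$, and (3) gives

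$$\delta(1-\delta)\big[(p-w_0)+(p-w_1)\big]\le F(p)-F(p^*)\le\frac{p-p^*}{1-\delta}.$$

Substituting this into (22) proves (13).

*B. The lower bounds*

Let $\varepsilon=0$, so that $q(p)=p$.

For $k=k^*$ and $p>p^*$, the right side of (21) is zero, so compliance is optimal at the steady state. Write $g=g(p)$. From $(1-g)^d\ge1-dg$ and $\sum_dd\,a_d(k)\le k^2/2$, equation (12) gives

$$\frac1p\ge k^*-\frac{g\,(k^*)^2}2.$$

Hence $v=pg\ge2p^*(p-p^*)$.

For $k=2$ and $p\ge p^*>1/2$, equation (12) gives $g(p)=2-1/p$, so $v=2p-1$. The gain (20) at the steady state is

$$\delta b\big(p+\delta(1-p)\big)-c=\delta bF(p)-c\ge0.$$

Compliance is therefore optimal. ■
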